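# A genuinely polynomial randomized algorithm for weighted matching in subcubic time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a randomized algorithm that finds a minimum cost perfect matching in a general graph with $n$ nodes and arbitrary real costs in $O(n^{2.995})$ expected time. The answer is always optimal and comes with an optimal dual solution. Costs are only added, subtracted, compared, and multiplied or divided by integers of $O(\log n)$ bits, each at unit cost. The best previous bound of this kind that we know for dense general graphs is $O(n^3)$, from the 1970s. The algorithm solves the problem on all but $O(n^{0.995})$ nodes of its own choosing, and then adds these nodes sequentially.

*Keywords.* Weighted matching, assignment problem, blossom algorithm, strongly polynomial algorithms, random sampling.

## Introduction

The weighted matching problem asks for a perfect matching of minimum cost in a graph with $n$ nodes and $m$ edges. Its bipartite case is the assignment problem. Edmonds [9] solved the general case, and Gabow [14] and Lawler [19] implemented his algorithm in $O(n^3)$ time. Better data structures led to Gabow's bound $O(n^2\log n+nm)$ [15]. Fredman and Tarjan [13] had obtained this bound for the assignment problem, and Akgül [1] attained it with a primal simplex method. These algorithms are genuinely (strongly) polynomial: their operation counts do not depend on the costs. On dense graphs all of them are cubic.

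For integer costs bounded by $C$ one can do better. The scaling algorithms of Gabow and Tarjan [16] and of Duan, Pettie and Su [8] take $m\sqrt n\log(nC)$ time up to logarithmic factors, and there are algebraic algorithms for small $C$ [7]. Almost linear time is known for bipartite graphs with polynomially bounded costs [4], and has been announced for unweighted general graphs [21]. General rational costs can be replaced by integers [11], but these have too many bits for scaling to help.

For directed shortest paths with real lengths of either sign, Fineman [10] broke the $O(nm)$ bound, and almost linear time has now been reached [17,18,20]. We know of no bound $O(n^{3-\delta})$, $\delta>0$, for matching in general graphs with real costs.

Akgül's algorithm is sequential. It holds optimal primal and dual solutions for some of the nodes, and brings in each further node in $O(n^2)$ time. Edmonds' algorithm can be run in the same way [3]. Our starting point is that nearly all of these steps can be done in bulk, provided we may choose which nodes come last.

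Here we present a Las Vegas algorithm with expected running time $O(n^{3-1/200})$ (Theorem 4.1). It has three ingredients.

- We may *postpone* a few nodes whenever they cause trouble.
- If many nearly optimal matchings use many different edges, then every related dual solution is almost tight on most of those edges (Lemma 3.1). Most costs at the ends of those edges can then be ignored. One exact computation on a sparser graph gains accuracy over an arbitrarily long range of magnitudes.
- When this argument stops working, a scaling algorithm run over a short range of magnitudes eliminates almost all edges at a new set of nodes.

Several tools are borrowed. Eliminating variables with an approximate dual solution goes back to Tardos [22]. Reweighted sampling is due to Clarkson [6], and was applied to approximate matching by Assadi [2]. Large blossoms and a few exposed nodes are traded against each other in [8]. The description of blossoms by connectivity used in Lemma 1.5 follows [7], and sorting differences of costs is Fredman's device [12].

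The algorithm is not a simplex method. It improves on [15] only for dense graphs, its constants are impractical, and we have not optimized the exponent.

## 1. Preliminaries

We assume that $n$ is even and large, and that the graph on the node set $V$ is complete. Missing edges receive a cost greater than $n\max|c_e|$. An edge is *inside* a set if both its ends are in the set, and *leaves* it if exactly one is. The notation $\tilde O$ hides powers of $\log n$. We fix

$$\beta=1/\lfloor n^{1/200}\rfloor,\qquad s=\tau=\beta^{-46},\qquad \Delta=\beta^{-67}.$$

A *structure* $S$ on an even set $W=W(S)\subseteq V$ consists of a perfect matching $M$ of $W$, a laminar family of blossoms, *potentials* $p_v$ for $v\in W$, and *weights* $z_B\ge0$ for the blossoms. Blossoms are meant in Edmonds' sense. Each joins smaller blossoms and single nodes in an odd cycle, and exactly one edge of $M$ leaves it.

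The *skeleton* consists of $M$ and the edges of these cycles. It has $O(n)$ edges and connects each blossom. An edge inside some blossom is called *inner*. For $u,v\in W$ put

$$\zeta(uv)=\sum_{B\ni u,v}z_B,\qquad d(uv)=p_u+p_v-2\zeta(uv),\qquad r(uv)=c_{uv}-d(uv).$$

We call $r$ the *slack*. Let $\operatorname{val}(S)=\sum p_v-\sum(|B|-1)z_B$. If a matching $N$ inside $W$ misses exactly the set $X\subseteq W$, then

$$d(N)\ge\operatorname{val}(S)-\sum_{v\in X}p_v. \tag{1}$$

Equality holds if $N$ has $(|B|-1)/2$ edges inside every blossom $B$.

Edge sets are tacitly restricted to the nodes of the structure under discussion. We say that $S$ is an *$\varepsilon$-solution on $H$* if $H$ contains the skeleton, $r\ge-\varepsilon$ on $H$, and $r\le\varepsilon$ on the skeleton. If $H$ contains all edges, we just say *$\varepsilon$-solution*. By (1), the matching of a $0$-solution is optimal. We use two known results.

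**Theorem 1.1** [9,15]. *If $H$ contains a perfect matching of $W$, a $0$-solution on $H$ can be computed in $O(n|H|+n^2\log n)$ time. The algorithm consists of searches. A search starts from data satisfying the conditions of a $0$-solution, except that some nodes are exposed. It grows an alternating tree from an exposed node, preserves these conditions, and augments the matching if possible. It takes $O(n^2)$ time.*

**Theorem 1.2** [8,16]. *For integer costs bounded by $n^{O(1)}$, a $2$-solution on the node set $W$ can be computed in $\tilde O(n^{5/2})$ time.*

The conclusion of Theorem 1.2 is the relaxed complementary slackness condition with which these scaling algorithms terminate.

Let $v\in W$, and let $B$ be the maximal blossom containing $v$, or $\{v\}$ if there is none. Let $w$ be the outer end of the edge of $M$ leaving $B$. Rematching inside $B$ gives a matching $N_v$ of skeleton edges that misses exactly $v$ and $w$ and attains equality in (1).

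To *remove* $v$, we take $N_v$ as the matching and delete $v$ and $w$. We discard each blossom containing $v$ or $w$, subtracting its weight from the potentials of its nodes. No edge of the new skeleton leaves a discarded blossom. So we obtain a structure in which skeleton slacks are unchanged and no slack has decreased.

A structure is *trimmed* if its blossoms have at most $s$ nodes. It then has at most $ns/2$ inner edges.

**Lemma 1.3.** *A structure can be trimmed in $O(n^2)$ time by removals that delete at most $2n/s$ nodes. The new matching lies in the old skeleton, and at most one of its edges leaves any old blossom.*

**Proof.** The minimal blossoms with more than $s$ nodes are disjoint. Remove a node from each that has not yet been discarded. This discards all large blossoms. One matching edge leaves each surviving blossom, and none leaves a discarded one. □

**Lemma 1.4.** *Let a $0$-solution on $H$ with matching $M$ be given. Let the numbers $\pi_v$ satisfy $c(N)+\pi_u+\pi_v\ge c(M)$ for every matching $N\subseteq H$ that misses exactly two nodes $u,v$. Then one search produces a $0$-solution on $H$ with $p\le\pi$.*

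**Proof.** Add an exposed node $o$, joined to each $v$ by an edge of cost $\pi_v$, and give it a sufficiently negative potential. Search from $o$ until $p_o$ reaches $0$. No augmentation is possible.

Suppose that a blossom containing $o$ forms while $p_o<0$, using the tight edges $ou$ and $ov$. Switching along its cycle gives a matching $N\subseteq H$ of tight edges that misses $u,v$ and attains equality in (1). Thus $c(N)+\pi_u+\pi_v=c(M)+2p_o<c(M)$, a contradiction. At the end, therefore, the slack of $ov$ is $\pi_v-p_v\ge0$. Delete $o$. □

The next lemma improves a solution without moving it far. We refer to its use as *re-solving*.

**Lemma 1.5.** *Let $S$ be an $\varepsilon$-solution on $H$. We can compute on the same nodes*

(a) *a $0$-solution $S'$ on $H$, in $O(n|H|+n^2\log n)$ time;*

(b) *an $\varepsilon'$-solution $S'$, in $\tilde O(n^{5/2})$ time, if $H$ contains all edges, $\varepsilon>0$, and $\varepsilon/\varepsilon'$ is a positive integer bounded by $n^{O(1)}$.*

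*In both cases the slacks in $S$ and $S'$ differ by at most $14n\varepsilon$ on every edge inside $W(S)$. Every blossom of $S$ of weight greater than $8n\varepsilon$ is a blossom of $S'$.*

**Proof.** We first show that the last two assertions hold for any $\varepsilon$-solution $S'$ on $H$ with $p'\le p+n\varepsilon$.

Evaluating the matching of $S'$ in both structures gives $\operatorname{val}(S')\ge\operatorname{val}(S)-n\varepsilon$. Evaluating the matching $N_v$ of $S$ in both then gives $p'_v+p'_w\ge p_v+p_w-2n\varepsilon$. Hence $|p'_v-p_v|\le3n\varepsilon$ for all $v$.

On the skeleton of $S$ we have $d'\le d+2\varepsilon$, so $\zeta'\ge\zeta-4n\varepsilon$ there. Two nodes $u,v$ in a common blossom are joined by a skeleton path on which $\zeta\ge\zeta(uv)$. By laminarity, $\zeta'(uv)$ is at least the minimum of $\zeta'$ on this path. So $\zeta'\ge\zeta-4n\varepsilon$ on all edges, and symmetrically $\zeta\ge\zeta'-4n\varepsilon$. This gives $|d'-d|\le14n\varepsilon$.

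If $z_B>8n\varepsilon$, then $\zeta'$ is positive inside $B$, and is larger on every edge inside $B$ than on any edge leaving $B$. The smallest blossom of $S'$ containing $B$ is therefore $B$ itself.

(a) Apply Theorem 1.1, and then Lemma 1.4 with $\pi=p+n\varepsilon$. The hypothesis of that lemma follows from (1), and would do so even if $S$ were only a $2\varepsilon$-solution.

(b) Let $\Lambda=20n\varepsilon$ and $\hat z_B=\min(z_B,\Lambda)$. Define capped costs

$$\hat c_e=\min(r(e),\Lambda)+\sum\{\hat z_B: e\text{ leaves }B\}.$$

With weights $\hat z$ and potentials $\hat p_v=\sum_{B\ni v}\hat z_B$, the structure $S$ becomes an $\varepsilon$-solution for $\hat c$. We have $|\hat c|=O(n^2\varepsilon)$.

Round $\hat c$ to multiples of $\varepsilon'/4$ by binary search, and apply Theorem 1.2. The result is an $\varepsilon'$-solution for $\hat c$. It is thus a $0$-solution for some costs within $\varepsilon'$ of $\hat c$. Apply Lemma 1.4 to those costs with $\pi=\hat p+n\varepsilon$.

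By the first part of the proof, each blossom with $z_B>\Lambda$ is a blossom of the result. Each edge with $r(e)>\Lambda$ has slack at least $6n\varepsilon$ there, so it is not in the new skeleton. Now add $z_B-\hat z_B$ to the weights and $p-\hat p$ to the potentials. The slack of $e$ for $c$ is then its slack for $\hat c$ plus $\max(r(e)-\Lambda,0)$. This is the required $S'$. □

**Lemma 1.6.** *Put each edge $e$ into a set $R$ independently with probability $x_e$. With probability at least $1-e^{-n}$, the inequalities*

$$x(Z)\le2|Z\cap R|+O(n\log n),\qquad |Z\cap R|\le2x(Z)+O(n\log n)$$

*hold simultaneously for all sets $Z$ of the following forms, where $X,U\subseteq V$ and $t$ is real:*

(i) *the edges inside $X$ but not inside $U$ whose slack is less than $t$, in some structure whose nodes include $X$;*

(ii) *the edges $uv$ inside $X$ with $-t\le\varphi_u+\varphi_v<0$, for some integers $|\varphi_v|\le2n$.*

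**Proof.** There are $n^{O(n)}$ laminar families. For each, a set in (i) is determined by $X$, $U$, and the signs of at most $n^2$ affine functions of $O(n)$ real variables. There are $n^{O(n)}$ such sign patterns, and also $n^{O(n)}$ sets in (ii). Apply Chernoff bounds and a union bound. □

## 2. The new algorithm

We draw two samples once: $R$, with $x_e=\Delta/n$, and $R'$, with $x_e=\beta^2$. The algorithm keeps a trimmed $\varepsilon$-solution $S$, a set $Y\subseteq W=W(S)$, and an edge set $F$. Nodes outside $W$ are *postponed*. An edge inside $W$ is *dead* if it is neither inside $Y$ nor in $F$. The *main invariant* is

$$\text{every dead edge has slack at least }n^7\varepsilon. \tag{2}$$

We start with any perfect matching, zero potentials, no blossoms, $\varepsilon=\max|c_e|$, $Y=V$ and $F=\emptyset$. We perform *stages* as long as $\varepsilon>0$ and $|Y|>\beta n$.

The main subroutine is a *probe*. It tests whether nearly optimal matchings can use many different edges at most nodes of $Y$. Its data are a *discount* $\theta>0$, a trimmed $\theta$-solution $S_0$ on a set $H\supseteq R$, a *quota* $Q$, a *rate* $\mu$, and a *target*. Starting with $D=\emptyset$, it performs rounds $k=1,2,\ldots$ as follows.

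1. Let $U$ be the set of nodes that meet at least $Q$ edges of $D$. If $|U|$ is at least the target, the probe *succeeds*.
2. Let $T$ consist of the edges of $R\setminus D$ inside $Y\cap W(S_0)$ but not inside $U$. Lower their costs by $\theta$, so that $S_0$ is a $2\theta$-solution on $H$. Re-solve to a prescribed error at most $\theta$, and trim. Let $N_k$ be the resulting matching.
3. If $|N_k\cap T|\le\mu n$, the probe *fails*, and returns this structure together with $T$, $D$ and $U$. Otherwise add $D_k=N_k\cap T$ to $D$.

Every round starts afresh from $S_0$ and the original costs. Unless we say otherwise, slacks refer to the original costs.

Call a matching *$\eta$-cheap* for a structure if its edges have slack in $[-\eta,\eta]$, and at most one of them leaves any blossom of weight greater than $\eta$.

**Lemma 2.1.** *In a probe, $|D|\le nQ$ and there are at most $Q/\mu+1$ matchings $N_k$. Each misses at most $2n/s$ nodes of $W(S_0)$ and is $40n\theta$-cheap for $S_0$.*

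**Proof.** Charge each new edge of $D$ to an end outside $U$. A node is charged at most $Q$ times. Every round that does not end the probe adds more than $\mu n$ edges. The other assertions follow from Lemmas 1.3 and 1.5. □

A stage has four steps. In its description, $S$, $\varepsilon$ and $Y$ denote their values at the beginning of the stage. Put

$$Q=\beta^5\Delta,\qquad Q'=\beta^3\Delta,\qquad K=\beta^7\Delta.$$

**Step 1: estimating the next scale.** Set $x_e=1/n$ for the edges inside $W$. For $i=1,\ldots,\tau$ do the following.

Let $H_i$ consist of the skeleton of $S$, the set $R$, and a fresh sample with probabilities $x_e$. Compute a $0$-solution on $H_i$ with node set $W$, and trim it to obtain $S_i$. The *candidates* are $0$, $\varepsilon$, and the numbers $a/(80n)$ between them, where $a$ is the slack of an edge of $H_i$ or the weight of a blossom in $S_i$.

We probe $S_i$ on $H_i$ with exact re-solving, quota $Q$, rate $\beta^9$ and target $|Y|-\beta n$. If the probe with discount $\varepsilon$ fails, put $\theta_i=\varepsilon$. Otherwise find by binary search two consecutive candidates $\theta_i<\theta_i'$ such that the probe succeeds at $\theta_i'$, and either $\theta_i=0$ or it fails at $\theta_i$. This search does not need monotonicity.

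If $\theta_i>0$, let $S_i^-$ be the structure returned by the probe that failed at $\theta_i$. Let $Z_i$ be the set of edges with negative slack in $S_i$ or, when it exists, in $S_i^-$. Replace $x_e$ by $\min(1,2x_e)$ on $Z_i$.

Finally let $\theta$ be a median of the $\theta_i$. At least $\tau/2$ of them are at most $\theta$, and at least $\tau/2$ are at least $\theta$.

**Step 2: jumping to that scale.** If $\theta=\varepsilon$, put $S^1=S$ and go to Step 3. Otherwise let $I=\{i:\theta_i\le\theta\}$. For $i\in I$, let $D^i$ and $U_i$ be the final sets of the successful probe at $\theta_i'$.

For each $u\in U_i$ fix $Q$ of its neighbours in $D^i$, and call them its *centres*. Let $\Gamma(w)$ be the set of nodes having $w$ as a centre. For nodes $v,w$, sort the nodes $u\in\Gamma(w)\setminus\{v\}$ by increasing $c_{vu}-c_{wu}$. We say that the first $K$ of them *lead* for $(v,w)$.

Let $A_i$ consist of the edges inside $Y\setminus U_i$, and of the edges $vu$ with $u\in U_i$ such that $u$ leads for $(v,w)$ for at least half of its centres $w$. For fixed $v$ there are at most $2nK/Q$ such nodes $u$. Hence $|A_i|\le3\beta^2n^2$. Put

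$$A=F\cup R'\cup H_1\cup\cdots\cup H_\tau\cup\{e: e\in A_i\text{ for at least half of the }i\in I\}.$$

Re-solve $S$ exactly on $A$, and trim to obtain $S^*$. Choose a maximal matching $P$ among the edges of slack less than $-n^5\theta$ in $S^*$, and remove its ends. The result $S^1$ is an $n^5\theta$-solution. If $\theta=0$, the stage ends here, with $S^1$ as the new structure and $\varepsilon=0$.

**Step 3: probing the whole graph.** Re-solve $S^1$ to error $\lambda=\theta/n^6$, and trim to obtain $S^2$. Probe $S^2$ on all edges, with discount $\lambda$, re-solving error $\lambda'=\lambda/n^{10}$, quota $Q'$, rate $\beta^2$ and target $|Y|-\beta n/2$.

We shall see that this probe fails with high probability. If it succeeds, we restart the algorithm. Otherwise it returns a structure $S^3$, with matching $N$ and potentials $p^3$, and sets $T,D,U$.

**Step 4: undoing the discount.** Postpone the ends of the edges in $N\cap T$. On the remaining nodes of $S^3$, let $H$ consist of $N\setminus T$ and the inner edges of $S^3$. Compute a $0$-solution on $H$ for the original costs. Apply Lemma 1.4 with $\pi=p^3+n\lambda'$, and trim. This is the new structure.

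The new error is $3n\lambda'$, and the new $Y$ is the part of $U$ that is not postponed. Add to $F$ the inner edges of $S^3$ and the set

$$L=\{e\text{ inside }Y\cap W(S^3)\text{ but not inside }U:\ e\text{ has slack}<\lambda/2\text{ in }S^3\}.$$

**Lemma 2.2.** *Every completed stage preserves the main invariant. It either makes $\varepsilon=0$ or decreases $|Y|$ by at least $\beta n/2$.*

**Proof.** The case $\theta=0$ is immediate. Otherwise the bound on $|Y|$ holds because the probe in Step 3 failed.

We check the use of Lemma 1.4 in Step 4. Let $N'\subseteq H$ miss exactly $u,v$, and let $c_T\le c$ denote the discounted costs. Apply (1) in $S^3$ to $N'\cup(N\cap T)$ and to $N$. This gives

$$c(N')+\pi_u+\pi_v\ge c_T(N')+\pi_u+\pi_v\ge c_T(N\setminus T)=c(N\setminus T).$$

The last quantity is at least the optimum on $H$, as required.

Since $p\le\pi$ afterwards, an edge that is not inner in $S^3$ loses at most $2n\lambda'$ of its slack in Step 4. Inner edges belong to $H$. So the new structure is a $3n\lambda'$-solution.

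An edge that becomes dead had slack at least $\lambda/2$ in $S^3$, and $\lambda/2-2n\lambda'\ge n^7\cdot3n\lambda'$. An edge that stays dead loses $O(n^6\varepsilon)$ during the stage, by Lemma 1.5. It keeps slack at least $n^7\varepsilon/2\ge n^7\cdot3n\lambda'$. □

After the last stage, if $\varepsilon>0$, we re-solve exactly on the skeleton, $F$ and the edges inside $Y$. By (2) and Lemma 1.5, dead edges keep nonnegative slack. So in either case we have a $0$-solution on $W$.

We now bring back the postponed nodes as exposed nodes, with potentials low enough to make all their slacks nonnegative. Each search matches two of them. The result is a $0$-solution on $V$.

## 3. Analysis of a stage

We assume in this section that Lemma 1.6 holds for every sample drawn, and that each node meets at most $2\Delta$ edges of $R$. This has probability $1-o(1)$.

The following is our main technical lemma. It compares two structures whose potentials may differ by arbitrary amounts.

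**Lemma 3.1.** *Let $S_0$ and $S^*$ be trimmed structures, with potentials $p,p^*$ and slacks $r,r^*$. Let $M^*$ be the matching of $S^*$. Let $N_1,N_2,\ldots$ be $\eta$-cheap for $S_0$, and let $D$ be a disjoint union of sets $D_k\subseteq N_k\cap R$. Call each of the following a fault of index $k$:*

- *a node covered by exactly one of $N_k$ and $M^*$;*
- *an edge of $N_k$ inside $W(S^*)$ with $r^*<0$;*
- *an edge of $M^*$ that has $r^*\ne0$, or is inside $W(S_0)$ and has $r<-\eta$.*

*Let $f$ be the number of faults, summed over $k$, and let $q\ge1$. Then all but*

$$O(qf+n\Delta/q+ns+n\log n)$$

*edges $uv\in D$ are inside $W(S^*)$, are not inner in $S^*$, and satisfy $|c_{uv}-p^*_u-p^*_v|\le3n^3\eta$.*

**Proof.** Put $\delta_v=p^*_v-p_v$ on the common nodes. Let $D_k^\circ$ consist of the edges of $D_k$ that are inside $W(S^*)$, are inner in neither structure, and have $r^*\ge0$. Their union $D^\circ$ omits at most $ns+f$ edges of $D$. For $uv\in D^\circ$,

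$$\delta_u+\delta_v=r(uv)-r^*(uv)\le\eta. \tag{18}$$

Fix $k$, and consider the multigraph formed by $M^*$ and $N_k\setminus D_k^\circ$. Every end of an edge of $D_k^\circ$ starts an alternating path whose first edge is in $M^*$. If this path contains no fault, then it stops at another such end, and its last edge is also in $M^*$. Summed over $k$, at most $2f$ ends lie on paths containing faults.

We claim that the ends $a,b$ of a path without faults satisfy

$$\delta_a+\delta_b\ge-n^2\eta. \tag{19}$$

Let $O\subseteq M^*$ and $J\subseteq N_k$ be the two classes of edges on the path. For a node set $B$, let $g_B$ be the number of edges of $O$ inside $B$ minus the number of edges of $J$ inside $B$. Let $o_B$ and $j_B$ count the edges of $O$ and $J$ leaving $B$. Counting degrees gives

$$2g_B=|B\cap\{a,b\}|+j_B-o_B.$$

In either structure,

$$d(O)-d(J)=p_a+p_b-2\sum_Bz_Bg_B.$$

For a blossom of $S^*$ we have $o_B\le1$, so the integer $g_B$ is nonnegative. Since $r^*=0$ on $O$ and $r^*\ge0$ on $J$,

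$$c(O)-c(J)\le p^*_a+p^*_b.$$

Now let $B$ be a blossom of $S_0$ of weight greater than $\eta$. The edges of $D_k^\circ$ at $a$ and $b$ are not inner. Hence $|B\cap\{a,b\}|+j_B$ is at most the number of edges of $N_k$ leaving $B$, which is at most one. Thus $g_B\le0$.

The other blossoms of $S_0$ number at most $n/2$ and have $g_B\le n/2$. Also $r\ge-\eta$ on $O$ and $r\le\eta$ on $J$. Therefore

$$c(O)-c(J)\ge p_a+p_b-n^2\eta/2-n\eta.$$

The two bounds prove (19).

Sort the multiset of all numbers $\pm\delta_v$, and cut it into *clusters* at the gaps longer than $n^2\eta$. The clusters are symmetric about zero. Let $\varphi_v$ be the number of values in clusters below that of $\delta_v$, minus the number in clusters above it. Then $|\varphi_v|\le2n$.

By (19), $\varphi_a+\varphi_b\ge0$ for each path without faults. Summing over the ends of all paths gives

$$\sum_{uv\in D^\circ}(\varphi_u+\varphi_v)\ge-4nf.$$

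By (18), every term is nonpositive. So at most $4qf$ terms are less than $-n/q$.

Suppose that $-n/q\le\varphi_u+\varphi_v<0$. Then the cluster of $-\delta_v$ lies above that of $\delta_u$. These two clusters and those between them contain at most $n/q$ values. For given $u$ there are thus at most $n/q$ choices of $v$. By Lemma 1.6(ii), $R$ contains only $O(n\Delta/q+n\log n)$ such edges.

On every remaining edge of $D^\circ$, the numbers $\delta_u$ and $-\delta_v$ lie in the same cluster. Hence $|\delta_u+\delta_v|\le2n^3\eta$, and the equality in (18) gives $|r^*(uv)|\le3n^3\eta$. □

We next record what Step 1 achieves.

**Lemma 3.2.** (i) *Every edge belongs to at most $\lceil\log_2n\rceil$ of the sets $Z_i$, and $|H_i|=O(n\Delta)$.*

(ii) *If $\theta_i<\varepsilon$, the matchings of the successful probe at $\theta_i'$ are $80n\theta_i$-cheap for $S_i$.*

**Proof.** (i) Edges of $H_i$ have nonnegative slack in both $S_i$ and $S_i^-$, because discounts only lower costs. So $Z_i\cap H_i=\emptyset$, and an edge with $x_e=1$ never again belongs to a set $Z_i$. Lemma 1.6(i) gives $x(Z_i)=O(n\log n)$. The sum of all $x_e$ is therefore always $O(\tau n\log n)$, which is $O(n\Delta)$.

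(ii) Let $a>0$ be the slack of an edge of one of these matchings, or the weight of a blossom left by two of its edges. Lemma 2.1 gives $a\le40n\theta_i'$. So $a/(80n)$ is a candidate smaller than $\theta_i'$, and is at most $\theta_i$. The slacks in question are nonnegative, since the matchings lie in $H_i$. □

Part (i) holds edge by edge. We may therefore average it over $i$ for any matching, including one computed later.

**Lemma 3.3.** *In Step 2, $|P|=\tilde O(\beta^9n)$.*

**Proof.** Let $M^*$ and $p^*$ belong to $S^*$. For $i\in I$, apply Lemma 3.1 to $S_i$, $S^*$ and the successful probe, with $\eta=80n\theta$ and $q=\beta^{-21}$.

The probe has $O(\beta^{-4}\Delta)$ rounds. Its matchings lie in $H_i\subseteq A$, so their edges have nonnegative slack in $S^*$. Each round has at most $6n/s+|M^*\cap Z_i|$ faults. By Lemma 3.2(i), the average of this number over $i\in I$ is $\tilde O(\beta^{46}n)$.

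Call an edge of $D^i$ *bad* if it is an exception in Lemma 3.1, and let $b_i$ be the number of bad edges. Since $ns=\beta^{21}n\Delta$, the average of $b_i$ is $\tilde O(\beta^{21}n\Delta)$.

A *walk from $u$* is a triple $(u,w,u')$ with distinct $u,u'\in\Gamma(w)$. It is *spoiled* if $wu$ or $wu'$ is bad. As $|\Gamma(w)|\le2\Delta$, a bad edge spoils at most $8\Delta$ walks. Let $X_i$ be the set of nodes from which at least $QK/4$ spoiled walks start. Then

$$|X_i|\le32\Delta b_i/(QK)=32b_i/(\beta^{12}\Delta).$$

The average of $|X_i|$ is thus $\tilde O(\beta^9n)$.

Call an edge $vu'$ inside $W(S^*)$ *low* if $c_{vu'}<p^*_v+p^*_{u'}$. A low edge is inner or has negative slack. Since $R'\subseteq A$, Lemma 1.6(i) shows that there are $O(ns+\beta^{-2}n\log n)$ low edges. Let $X^*$ be the set of nodes meeting at least $K/4$ of them. Then $|X^*|=O(\beta^{14}n)$.

Consider an edge inside $Y\cap W(S^*)$ that is not in $A_i$ and has no end in $X_i\cup X^*$. Write it as $vu$ with $u\in U_i$. For more than $Q/2$ centres $w$ of $u$, there are $K$ nodes $u'\in\Gamma(w)\setminus\{u,v\}$ with

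$$c_{vu'}-c_{wu'}\le c_{vu}-c_{wu}.$$

For each such centre, fewer than $K/4$ of the edges $vu'$ are low. This leaves more than $3QK/8$ walks from $u$, so one of them is not spoiled. For that walk,

$$c_{vu}\ge c_{vu'}+c_{wu}-c_{wu'}\ge p^*_v+p^*_u-6n^3\eta\ge p^*_v+p^*_u-n^5\theta.$$

The edge therefore does not belong to $P$.

Edges of $P$ have negative slack in $S^*$, so they are not in $A$. They are not dead, by (2) and Lemma 1.5. Hence each is inside $Y$, and lies outside $A_i$ for more than half of the $i\in I$. For each such $i$ it meets $X_i\cup X^*$. Since $P$ is a matching, $|P|$ is at most $|X^*|$ plus twice the average of $|X_i|$. □

The next proof uses Lemma 3.1 in the opposite direction, from the whole graph to a sample.

**Lemma 3.4.** *The probe in Step 3 fails.*

**Proof.** Suppose that it succeeds, with matchings $N_k$ and final sets $D,U$. It has $O(\beta\Delta)$ rounds.

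At least $\tau/2$ indices have $\theta_i\ge\theta>0$. By Lemma 3.2(i), one of them satisfies

$$\sum_k|N_k\cap Z_i|=\tilde O(\beta\Delta\cdot n/\tau).$$

Apply Lemma 3.1 to $S^2$ and $S_i^-$, with $\eta=40n\lambda$ and $q=\beta^{-5}$. We count the faults.

- Trimming and Lemma 3.3 leave $\tilde O(\beta^9n)$ faulty nodes per round.
- Faulty edges of $N_k$ belong to $Z_i$.
- The matching of $S_i^-$ has slack at least $-\lambda$ in $S^2$ wherever this is defined. Its slack in $S_i^-$ is zero except on at most $\beta^9n$ discounted edges.

Thus $f=\tilde O(\beta^{10}n\Delta)$. All but $\tilde O(\beta^5n\Delta)$ edges of $D$ are inside $W(S_i^-)$ and have slack at most $120n^4\lambda<\theta$ there.

Let $D^-,U^-$ be the sets returned with $S_i^-$. Comparing the two targets gives $|U\setminus U^-|\ge\beta n/2$. So at least $\beta nQ'/4=\beta^4n\Delta/4$ edges of $D$ are not inside $U^-$. At most $nQ=\beta^5n\Delta$ of them are in $D^-$.

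Each of the others that is inside $W(S_i^-)$ was discounted by $\theta_i$ when $S_i^-$ was computed. It therefore has slack at least $\theta_i\ge\theta$ in $S_i^-$. We conclude that $\beta^4n\Delta=\tilde O(\beta^5n\Delta)$, which is false for large $n$. □

**Lemma 3.5.** *A stage postpones $O(\beta^2n)$ nodes and adds $O(\beta^3n^2)$ edges to $F$.*

**Proof.** Each trimming postpones at most $2n/s$ nodes. Step 2 postpones at most $4|P|$ more, and Step 4 at most $2\beta^2n$ more.

Edges of $T$ inside $W(S^3)$ have slack at least $\lambda-\lambda'>\lambda/2$ in $S^3$. Hence $L\cap R\subseteq D$, and $|L\cap R|\le nQ'$. Lemma 1.6(i) gives $|L|=O(n^2Q'/\Delta)=O(\beta^3n^2)$. The structure $S^3$ has at most $ns/2$ inner edges. □

## 4. Implementation and time complexity

By Lemma 2.2 there are $O(1/\beta)$ stages. Under the assumptions of Section 3, we always have $|F|=O(\beta^2n^2)$, and $O(\beta n)$ nodes are postponed in all. All slacks of a structure can be listed in $O(n^2)$ time by traversing its blossom forest.

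Step 1 makes $O(\tau\log n)$ probes. Each has $O(\beta^{-4}\Delta)$ rounds, and a round takes $O(n^2\Delta)$ time by Lemma 3.2(i). The step therefore takes $\tilde O(\beta^{-184}n^2)$ time.

In Step 2, the sets $\Gamma(w)$ for one index $i$ have total size at most $nQ$. Sorting them for every $v$ and $i$ takes $\tilde O(\tau Qn^2)$ time, which is within the bound for Step 1. We have

$$|A|=O(\beta^2n^2+\tau n\Delta)=O(\beta^2n^2),$$

so the exact solution on $A$ takes $O(\beta^2n^3)$ time.

Step 3 uses Lemma 1.5(b) $O(\beta\Delta)$ times, and takes $\tilde O(\beta^{-66}n^{5/2})$ time. Step 4 solves a problem with $O(ns)$ edges in $O(n^2s)$ time.

After the last stage, re-solving takes $O(\beta^2n^3)$ time. Bringing back the postponed nodes takes $O(\beta n)$ searches, or $O(\beta n^3)$ time. The total is

$$O(\beta n^3)+\tilde O(\beta^{-185}n^2)+\tilde O(\beta^{-67}n^{5/2})=O(n^{3-1/200}).$$

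We restart with fresh samples if this time bound is exceeded. The expected number of attempts is bounded by a constant. Lemma 2.2 does not depend on the quality of the samples, so every completed attempt returns a $0$-solution on $V$.

The only operations applied to costs are addition, subtraction, comparison, and multiplication or division by integers of $O(\log n)$ bits. Every number formed in an attempt is thus a linear combination of the costs, with rational coefficients of polynomial length. For rational input, all numbers have size polynomial in the input size. We have proved:

**Theorem 4.1.** *There is a Las Vegas algorithm that, given a graph with $n$ nodes and arbitrary real edge costs, finds a minimum cost perfect matching or decides that none exists. It uses an expected number $O(n^{2.995})$ of arithmetic operations and comparisons, and returns an optimal solution of Edmonds' dual with the matching. For rational costs it uses polynomial space.*

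**Corollary 4.2.** *In the same model, each of the following can be computed in $O(n^{2.995})$ expected time:*

(i) *a maximum weight matching in a general graph with real weights;*

(ii) *a tour of length at most $3/2$ times the optimum in an $n$-point metric space given by its distance matrix.*

**Proof.** For (i), add an isolated node if $n$ is odd. Give missing edges and edges of negative weight the weight zero, negate all weights, and apply Theorem 4.1. Discard the edges of weight zero from the answer.

For (ii), use Christofides' algorithm [5]. Apart from one minimum cost perfect matching, it takes $O(n^2)$ time. □
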